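# A polylogarithmically thicker market nearly attains the traveling salesman bound in kidney exchange

Claude

*Autonomous unpublished manuscript*

**Kidney exchange with unbounded chains is very hard to approximate in the worst case. Clinical instances are nevertheless solved quickly with a formulation based on the prize-collecting traveling salesman problem (PC-TSP). We prove a guarantee for the linear relaxation of this formulation that holds on every compatibility graph. Fix the maximum cycle length, and let transplant weights lie in [0,1]. Split a pool of n participants, altruistic donors included, at random into K subpools, where K is at least a fixed polynomial in log n and 1/ε. We give a randomized algorithm, polynomial in the input size and K, whose expected value on the whole pool is at least the expected sum of the relaxation values of the subpools, minus εn. Consequently, when any pool is repeatedly halved at random, the expected integrality gaps per participant at the resulting log n sizes sum to O(log log n). In this additive sense the relaxation is nearly exact, and can be rounded efficiently, at almost every scale in every population.**

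kidney exchange | long chains | integrality gap | market thickness | approximation algorithms

A kidney exchange arranges transplants among incompatible patient–donor pairs. It uses short cycles, and chains of any length that begin at nondirected donors (NDDs). Choosing these to maximize the weighted number of transplants is the kidney exchange problem (KEP). Anderson, Ashlagi, Gamarnik, and Roth (1) formulated the KEP with the cut set inequalities of the PC-TSP and solved every clinical instance they tried. They also pointed to two obstacles to a theory of this success. The approximation guarantees for bounded chains do not appear to extend to unbounded chains, and real pools are difficult to describe by a random model.

The first obstacle is severe. For every δ > 0, it is NP-hard to find a path of length $n^\delta$ in a directed graph that is promised to be Hamiltonian (2). The best polynomial-time guarantee we know of is a path of length $\Omega(\log^2 n/\log\log n)$, due to Matsakis and Veselý (3). Positive results on chains have therefore relied on models of the graph. These include random graphs with highly sensitized patients (4), a constant number of types with bounded exchanges (5), and graphs with added random edges (6).

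This paper addresses both obstacles. The graph is arbitrary, and we compare markets of different sizes, as Bulow and Klemperer did for auctions (7). Suppose that K clearinghouses divide a pool at random, and credit each with the full value of its PC-TSP relaxation. Theorem 1 shows that for polylogarithmic K, one clearinghouse running a polynomial-time algorithm does as well in expectation, up to ε per participant. So the integrality gap is essentially bounded by the returns to scale, a quantity studied empirically in ref. 8. Returns to scale cannot be large at many scales, because each patient receives at most one kidney. Theorem 2 concludes that the gap is small at most scales.

Both theorems assume a fixed cycle cap and bounded weights, and their errors are additive. The exponent in the bound on K is large. The results are therefore asymptotic and give no numerical guarantee for pools of today's size.

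The work closest in spirit is that of Christoph, Hunter, and Sudakov (9), who show that certain graph properties survive vertex sampling and pass from this robustness to almost Hamiltonicity. Here no structural property is assumed. The target is the value of a weighted linear program that may cover only part of the graph. We know of no earlier guarantee of this kind for the KEP. Our algorithm borrows the repeated merging of cycles from Frieze, Galbiati, and Maffioli (10), and the use of a random reserve from extremal graph theory (11). Other borrowed tools are credited where they appear.

We first define the problem and its relaxation. We then describe the algorithm, derive its consequences across pool sizes, and discuss the limits of the guarantee. Proofs of the theorems are in *Supporting Information*.

> **Significance**
>
> Long chains account for many kidney exchange transplants, but worst-case theory says that they cannot be found efficiently. We show that, asymptotically, this difficulty is confined to few market sizes. With bounded weights and a fixed cycle cap, a polylogarithmic increase in pool size lets an efficient algorithm nearly match, per participant, the linear programming bound of the smaller pool. No model of blood types or sensitization is required.

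## KEP

An instance is a simple directed graph $G=(V,E)$ on $n$ nodes, with rational edge weights $w_e\in[0,1]$. The nodes are divided into NDDs, $N$, which have no incoming edges, and pairs, $P$. Fix $k\ge2$, and call a cycle *short* if it has at most $k$ edges. A solution is a node-disjoint family of short cycles and of paths that start in $N$. Let $\mathrm{OPT}(G)$ be the largest weight of a solution.

Write $\delta^-(U)$ and $\delta^+(U)$ for the edges entering and leaving $U$, and put $y(F)=\sum_{e\in F}y_e$. The relaxation of the PC-TSP formulation (1) has a variable $y_e\ge0$ for each edge and a variable $z_C\ge0$ for each short cycle $C$, whose weight is $w_C$. It is

$$
\begin{aligned}
Z(G)=\max\ &\sum_e w_ey_e+\sum_C w_Cz_C\\
\text{s.t. }\ &y(\delta^+(v))\le y(\delta^-(v))\le 1-\sum_{C\ni v}z_C &&v\in P,\\
&y(\delta^+(v))\le1&&v\in N,\\
&y(\delta^-(U))\ge y(\delta^-(v))&&v\in U\subseteq P.\qquad\textbf{[1]}
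\end{aligned}
$$

We have $\mathrm{OPT}(G)\le Z(G)\le n$. Theorem 1 of ref. 1 separates the cut set inequalities **1** by network flows, so the relaxation can be solved in polynomial time.

Let $G_q$ be the induced instance obtained by keeping each node, pair or NDD, independently with probability $q$. We write log for the base-two logarithm.

## Rounding Algorithm for the KEP

**Theorem 1.** *For every $k\ge2$ there are a constant $c_k$ and a randomized algorithm with the following property. The input is an instance $G$ with $n\ge2$ nodes and weights in $[0,1]$, a number $\varepsilon\in(0,1)$, and an integer*

$$K\ge(c_k\,\varepsilon^{-1}\log n)^{k+136}.$$

*The algorithm runs in expected time polynomial in the input size and $K$. It returns a solution whose weight satisfies*

$$\mathbb E\,\mathrm{ALG}(G)\ \ge\ K\cdot\mathbb E\,Z(G_{1/K})-\varepsilon n.$$

The algorithm has four steps.

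i) Set aside a small random reserve, and divide the other nodes into random *units*.

ii) In each unit, average the optimal fractional solutions of many random subpools. No two nodes share much flow in the average.

iii) Round the average to short cycles, chains, and a small number of further cycles, which may be too long.

iv) Splice these further cycles into each other and into chains, using paths through the reserve.

The main difficulty is step *iv*. After an edge is removed from a directed cycle, the reserve must carry flow away from its tail and deliver flow to its head. Connectivity alone does not allow this to be done for many edges at once. The key fact is that among sufficiently many matchings on one set, most edges have short detours through the other matchings. Random units are exchangeable, so most edges of a unit have such detours through similar units placed in the reserve. These detours ignore direction. However, they lie in a circulation, where each cut has equal capacity in both directions, and so they can be converted to directed flows.

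## Measuring the Integrality Gap Across Pool Sizes

Theorem 1 gives at once

$$Z(G)-\mathrm{OPT}(G)\ \le\ \big[Z(G)-K\,\mathbb E\,Z(G_{1/K})\big]+\varepsilon n .$$

The bracket is the fractional value lost by splitting the pool at random into $K$ exchanges. These losses telescope over pool sizes.

**Theorem 2.** *Fix $k\ge 2$. For every instance $G$ with $n\ge4$ nodes and weights in $[0,1]$,*

$$\sum_{j=0}^{\lfloor\log n\rfloor}\frac{\mathbb E\big[Z(G_{2^{-j}})-\mathrm{ALG}(G_{2^{-j}})\big]}{2^{-j}n}=O(\log\log n).$$

*Here ALG is the algorithm of Theorem 1 with $\varepsilon=1/\log n$ and a suitable $K=(\log n)^{O(1)}$. The implied constants depend only on $k$.*

Every term is nonnegative. Hence, for any $\delta>0$, the algorithm is within $\delta$ per participant of the relaxation at all but $O(\delta^{-1}\log\log n)$ of these sizes.

For example, let participants have independent types from an arbitrary distribution, which may depend on $n$. Let each edge and its weight be determined by the types of its ends and an independent random variable. Then $G_q$ is a pool of expected size $qn$ from the same population. Averaging Theorem 2 over $G$ gives a bound that is uniform over all such populations. The algorithm needs to know neither the types nor their distribution.

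## Understanding the Limits of the Guarantee

Some thickening is necessary. Take a Hamiltonian digraph, replace each node by a path of $k+1$ nodes, add one NDD compatible with everyone, and use unit weights. Theorem 1 with $K=1$ would find a path of linear length, which is NP-hard (2).

The cut set inequalities are also necessary. Arrange $k+1$ equal classes of pairs in a circle, with all edges from each class to the next, unit weights, and no NDDs. Then $\mathrm{OPT}=0$. If $n/K\to\infty$, almost all of $G_{1/K}$ can be covered by disjoint cycles of length $k+1$. Putting $y_e=1/2$ on these cycles is feasible for the relaxations of the recursive, cycles, and subtour formulations of ref. 1. Theorem 1 therefore fails for all three when $\varepsilon<1/2$.

Finally, NDDs are sampled along with pairs. The theorem covers subpools with about one NDD each. It says little about chains when the whole pool has far fewer than $K$ NDDs.

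## Conclusion

With bounded weights and a fixed cycle cap, polylogarithmic thickening compensates for both the integrality gap and the computational hardness of unbounded chains, up to a small loss per participant. We do not know whether $K$ can be chosen independently of $n$, or whether the sum in Theorem 2 is bounded by a constant.

# Supporting Information

## Proof of Theorem 1

Put $t=\lfloor c_k\varepsilon^{-1}\log n\rfloor$. Constants in $O(\cdot)$ depend only on $k$, and we choose $c_k$ last, so that $t/\log n$ is as large as needed. It suffices to prove the theorem with error $O(n/t)$. Set

$$\theta=t^{-k-117},\qquad L=\lceil K/t^{18}\rceil,\qquad \beta=L/K,\qquad M=t^4 .$$

Because $K\ge t^{k+136}$, we have $L\ge2/\theta$ and $t^{-18}\le\beta\le2t^{-18}$.

Add a root $r$, with edges of weight zero to every NDD and from every node. A *circulation* is a nonnegative edge vector with equal inflow and outflow at every node, and hence across every cut. We write $w(x)$ for its weight. It is *on* $B\subseteq V$ if it uses only nodes of $B\cup\{r\}$. The *load* $x(v)$ is the inflow at a node $v\ne r$. Load bounds never apply to $r$.

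A *packing* is an integral circulation with loads at most one. It consists of cycles that are disjoint except at $r$. Those through $r$ correspond to chains, and we call the others *loose*.

If $(y,z)$ is feasible for the relaxation, extend $y$ to a circulation by feeding each NDD from $r$ and returning each pair's surplus to $r$. Applying **1** to $U\cap P$ when $v\in P$, and using the edge $(r,v)$ when $v\in N$, gives

$$y(\delta^-(U))\ge y(v)\qquad v\in U\subseteq V.\qquad\textbf{[S1]}$$

We use two standard facts about flows, both of which are algorithmic.

- *Integrality.* The circulations that obey integer bounds on edges and loads form an integral polytope. In particular, each of them is the mean of a random integral one.
- *Cut criterion.* Let $d$ be a node vector with sum zero. A flow $0\le g\le a$ with net outflow $d$ exists if and only if $d(U)\le a(\delta^+(U))$ for all $U$.

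### Three Rounding Lemmas

The first lemma combines random labels with the usual charging argument for recursive sparse cuts (12).

**Lemma 1.** *Let $\gamma=t^{-19}$. Let $x$ be a circulation on $B$ with loads at most one and with $x_e\le\theta$ on edges inside $B$. We can generate a packing $X$ on $B$ such that $\mathbb E\,w(X)\ge w(x)-3\gamma|B|$, $\mathbb E\,X(v)\le x(v)+2\gamma$ for all $v\in B$, and the expected number of loose cycles is at most $4\gamma|B|$.*

*Proof:* Maintain a partition of $B$ into pieces, initially $\{B\}$, and an edge set $F$, initially empty. Every loose cycle that meets two pieces will contain an edge of $F$.

Give the nodes of $B$ independent uniform labels modulo $1/\gamma$. An edge inside a piece is *forward* if the label increases by one along it. Let $\tilde x_e$ be $x_e/\gamma$ on forward edges, zero on other edges inside pieces, and $x_e$ on all remaining edges.

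Fix a node $v$ and its label. The inflow, outflow, and weighted outflow of $\tilde x$ at $v$ have the corresponding values for $x$ as their means. Each is a sum of independent terms whose squared ranges total at most $\theta/\gamma^2$. By Hoeffding's inequality, each deviates by more than $\eta=\gamma^2/t$ with probability at most $2\exp(-2\eta^2\gamma^2/\theta)\le2e^{-2t}$. Redraw the labels until no such deviation occurs.

Let $d$ be the inflow minus the outflow of $\tilde x$. Then $|d(v)|\le2\eta$, $d(r)=0$, and $d$ sums to zero on each piece. Inside each piece $W$, seek a flow $g\le\gamma x$ with net outflow $d$. If there is none, the cut criterion gives a nonempty $U\subsetneq W$ such that the edges from $U$ to $W\setminus U$ have total $x$-value less than

$$d(U)/\gamma\le(2\gamma/t)\min(|U|,|W\setminus U|).$$

Add these edges to $F$, split $W$ into $U$ and $W\setminus U$, and draw new labels. This preserves the property of $F$ and happens fewer than $|B|$ times. A node lies on the smaller side at most $\log n\le t$ times, so $x(F)\le2\gamma|B|$.

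When the flows exist in all pieces, $x^*=(\tilde x+g)/(1+2\gamma)$ is a circulation. Its load at $v$ is at most $\min(1,x(v)+2\gamma)$, and its weight is at least $w(x)-3\gamma|B|$. Let $X$ be a random packing with mean $x^*$.

The edges of $F$ and the nonforward edges inside pieces have total $x^*$-value at most $3\gamma|B|$. A loose cycle that avoids them has length at least $1/\gamma$, so $X$ has at most $\gamma|B|$ such cycles. ∎

The second lemma is a quantitative form of the Frankl–Rödl–Pippenger–Kahn theorem (13). We include the usual nibble argument to obtain the dependence on $t$.

**Lemma 2.** *Let $z\ge0$ be a vector on the short cycles inside $B$. Suppose that $\sum_{C\ni v}z_C\le1$ for all $v$, and $\sum_{C\ni u,v}z_C\le\theta$ for all $u\ne v$. We can generate disjoint short cycles inside $B$ of expected weight at least $\sum_Cw_Cz_C-O(|B|/t)$.*

*Proof:* Let $p=e^{-1/t}$. We perform $T=\lceil t\ln t\rceil$ steps. At the start of a step, let $B'$ be the remaining nodes, $z$ the current vector, $W\le|B'|$ its weight, and $\theta'$ the current bound on its pair sums.

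Add singleton sets of weight zero, with $z$-values chosen so that every node sum equals one. Each set $C$ fires independently with probability $1-p^{z_C}$. Output each fired cycle that meets no other fired set, and delete all nodes of fired sets. The expected output is at least

$$(1-p)p^kW\ge(1-p)W-(k/t)(1-p)|B'|.$$

A node survives with probability exactly $p$. By inclusion–exclusion, a set $S$ of at most $2k$ nodes survives with probability between $p^{|S|}$ and $p^{|S|}(1+O(\theta'))$. Give each surviving cycle the value $z'_C=z_Cp^{1-|C|}$. The expected weight of $z'$ is at least $pW$.

Let $\ell$ and $\ell'$ be the sums of $z$ and $z'$ over the cycles through a node $v$, and condition on the survival of $v$. Then $\mathbb E\,\ell'\ge\ell$. In $\mathbb E\,\ell'^2$, the pairs of cycles meeting only at $v$ contribute at most $\ell^2(1+O(\theta'))$. The other pairs, including equal ones, have $\sum z_Cz_{C'}\le k\theta'$ and contribute $O(\theta')$. Hence $\mathbb E(\ell'-\ell)^2=O(\theta')$. We can therefore decrease $z'$ until all node sums are at most one, at expected cost $O(\sqrt{\theta'})|B'|$. This ends the step.

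Pair sums grow by a factor of at most $p^{-k}$ per step, so $\theta'=O(\theta t^k)=O(t^{-117})$ throughout. After $i$ steps, $\mathbb E|B'|=p^i|B|$. The expected losses above therefore sum to $O(|B|/t)$. The expected weight left after $T$ steps is at most $|B|/t$. ∎

The third lemma finds a closed walk with few visits to each node. Sharper bounds for spanning walks appear in ref. 14. The splitting by binary digits comes from ref. 15.

**Lemma 3.** *Let $x$ be a circulation on $B$ with loads at most one. Let $Q\subseteq B$, and suppose that $x(\delta^-(U))\ge1/t$ for every $U\subseteq B$ that meets $Q$. We can find an integral circulation $R$ on $B$, with loads at most $t^3$, that connects all of $Q$ to $r$.*

*Proof:* Put $a=tx$. Every set that contains some but not all of $Q\cup\{r\}$ has $a$-outflow at least one. Start with $R=0$. Let $A$ contain one node of $Q\cup\{r\}$ from each component of $R$ that meets this set, counting isolated nodes as components. Suppose that $|A|\ge2$, and give its nodes distinct binary labels with $b=\lceil\log|A|\rceil$ digits.

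For each digit $i$, compute a maximum flow under capacities $a$ in which each node with digit 0 supplies at most one and each node with digit 1 absorbs at most one. For a minimum cut $U_i$, its value is $a(\delta^+(U_i))$ plus the number of *misplaced* nodes. These are the nodes with digit 0 outside $U_i$ or digit 1 inside $U_i$.

We claim that the $b$ values sum to at least $|A|/2$. Let $m$ nodes be never misplaced. The claim is clear if $m\le1$. Otherwise these nodes lie in distinct atoms of the partition generated by the $U_i$, and each such atom has outflow at least one. An edge leaving an atom crosses some $U_i$ in one of the two directions. So $2\sum_ia(\delta^+(U_i))\ge m$, and the values sum to at least $|A|-m/2$.

Let $g$ be one of these flows with value at least $|A|/(2b)$. Take two copies of the graph, carrying $g$ and $a-g$. At each source, add a junction edge from the second copy to the first, carrying the amount supplied. At each sink, add one from the first copy to the second, carrying the amount absorbed. This is a circulation with loads at most $t$ and junction flows at most one.

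By integrality, some integral circulation obeys the same bounds and uses at least $|A|/(2b)$ source junctions. Every cycle through a source junction also passes through a sink junction. Identify the two copies and add the result to $R$. Loads grow by at most $2t$, and $|A|$ falls by at least $|A|/(2b)$. After $O(\log^2n)$ repetitions, $|A|=1$ and the loads are $O(t\log^2n)\le t^3$. ∎

### Rounding Within a Unit

**Lemma 4.** *Given $B\subseteq V$, a randomized procedure produces a set $Q(B)\subseteq B$, a packing $X(B)$ on $B$, an integral circulation $R(B)$ on $B$, and a family $Y(B)$ of disjoint short cycles in $B$ that avoid $X(B)$, such that:*

*(a) $\mathbb E[w(X(B))+w(Y(B))]\ge L\,\mathbb E\,Z(G[B]_{1/L})-O(|B|/t)$;*

*(b) in expectation, $X(B)$ has at most $4|B|/t^{19}$ loose cycles and uses $O(|B|/t)$ nodes of $B\setminus Q(B)$;*

*(c) $R(B)$ has loads at most $t^3$ and connects $Q(B)$ to $r$.*

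*Proof:* Color the nodes of $B$ independently and uniformly with $L$ colors, and solve the relaxation on each color class. The sum of these solutions is feasible for $G[B]$ and has expected value $L\,\mathbb E\,Z(G[B]_{1/L})$. Let $(y,z)$ be the average of such sums over $t/\theta^2$ independent colorings.

If some two nodes share a color in more than a fraction $\theta$ of the colorings, replace $(y,z)$ by zero. By Hoeffding's inequality, this has probability at most $n^2e^{-t/2}\le1/t$. Now the pair sums of $z$ are at most $\theta$. The circulation $\hat x=y+\sum_Cz_C\mathbf 1_C$ has loads at most one and values at most $\theta$ on edges inside $B$.

Let $Q$ consist of those $v\in B$ for which $\hat x(\delta^-(U))\ge1/t$ whenever $v\in U\subseteq B$. It can be computed by maximum flows. Lemma 3 applied to $\hat x$ gives (c).

Each $v\in B\setminus Q$ lies in a set $U_v\subseteq B$ with $\hat x(\delta^-(U_v))<1/t$, and this set misses $Q$. There are two consequences. First, $y(v)<1/t$ by **S1**. Second, every edge from $Q$ to $B\setminus Q$ enters some $U_v$, so these edges have total $\hat x$-value at most $|B|/t$. Discarding the short cycles that meet both $Q$ and $B\setminus Q$ therefore costs at most $k|B|/t$.

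Apply Lemma 1 to $y+\sum_{C\subseteq Q}z_C\mathbf 1_C$ to obtain $X$. This circulation has loads below $1/t$ outside $Q$, so (b) holds. Apply Lemma 2 to the short cycles inside $B\setminus Q$, and let $Y$ consist of the resulting cycles that avoid $X$. By (b), the cycles that meet $X$ have expected weight $O(|B|/t)$. This gives (a). ∎

### Detours Among Matchings

Let $\Gamma_0,\dots,\Gamma_M$ be undirected matchings on a common set of $\nu<2^t$ nodes. Edges of $\Gamma_i$ have color $i$, and edges of different colors count as distinct.

The *greedy routing* of $\Gamma_i$ examines its edges in a fixed order. Whenever possible, it assigns to the current edge a path between its ends that consists of at most $2t$ edges of other colors. No edge may be used by more than $M+1$ of these paths. The routings for different $i$ are run separately.

The next proof uses ball growing (16). It is related to bounds for properly colored graphs without colorful cycles (17).

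**Lemma 5.** *The $M+1$ greedy routings together leave at most $3t\nu$ edges unassigned.*

*Proof:* Call an edge saturated if some routing uses it $M+1$ times. The paths in one routing have total length at most $t\nu$. So each routing saturates at most $t\nu/(M+1)$ edges, and at most $t\nu$ edges are saturated overall.

Let $D$ consist of the unassigned, unsaturated edges. The ends of an edge of $D$ are not joined in $D$ by a path of at most $2t$ edges that avoids its color, since that path would have been available.

Let $O_j$ be the ball of radius $j$ in $D$ around any node. Since $\nu<2^t$, some $j<t$ has $|O_{j+1}|\le2|O_j|$. Take a breadth-first tree of $O_{j+1}$. If an edge meets $O_j$, its color must occur on the tree path from the center to one of its ends. Charge the edge to that end. A tree path has at most $t$ colors and each color is a matching, so a node is charged at most $t$ times.

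Thus at most $2t|O_j|$ edges meet $O_j$. Deleting $O_j$ and repeating gives $|D|\le2t\nu$. ∎

### The Reserve

Assign each node of $V$ independently to at most one of the sets described below. The *density* of a set is the probability that a node is assigned to it.

- A *unit* $B$ has density $\beta$. It is the union of $t$ *cells* $B^1,\dots,B^t$ of equal density.
- A *block* consists of $M$ *reference units* and of sets $H_1,\dots,H_t$, each of density $\beta(1-1/t)$. The nodes of these sets are its *hubs*.
- A *station* consists of two blocks.

Use $4t^{12}$ stations. Their total density is at most $8t^{12}(M+t)\beta\le1/t$. Use also $\lfloor(1-1/t)/\beta\rfloor$ further units, the *base units*.

Run Lemma 4 once on each unit, ignoring its division into cells. Now fix a block, and let $B$ be a base unit or one of the block's reference units. Run Lemma 4 also on every set $B^j\cup H_i$. All runs use independent randomness.

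For $u\in B^j$, find the least $i$ such that $u$ has a successor in $X(B^j\cup H_i)$ that belongs to $H_i$. If there is such an $i$, call that successor $h^+(u)$. Define $h^-(u)$ in the same way using predecessors. Then $(u,h^+(u))$ and $(h^-(u),u)$ are edges of $G$, and both maps are injective on each cell.

An edge $e=(u,v)$ on a loose cycle of $X(B)$ is *eligible* if $u\in Q(B)$ and both $h^+(u)$ and $h^-(v)$ exist. In that case write $h^+(e)=h^+(u)$ and $h^-(e)=h^-(v)$. If $u\in B^j$ and $v\in B^{j'}$, represent $e$ by an undirected *link* between the symbols $(h^+(e),j,+)$ and $(h^-(e),j',-)$. By injectivity, the links of $B$ form a matching $\Gamma(B)$ on $\nu=2t\sum_i|H_i|\le 2tn<2^t$ symbols.

For each base unit $B$, route $\Gamma(B)$ greedily through the matchings of the $M$ reference units. The block *accepts* an edge of $X(B)$ if the edge is eligible and its link receives a path.

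**Lemma 6.** *For each base unit $B$ and each block, the expected number of edges on loose cycles of $X(B)$ that the block does not accept is $O(\beta n/t)$.*

*Proof:* By Lemma 4(b), $O(\beta n/t)$ of these edges have their tail outside $Q(B)$, in expectation. Given $B$ and $X(B)$, the ends of an edge lie in the same cell with probability $1/t$. It remains to consider edges between different cells.

Condition on $B^j$, fix $u\in B^j$, and put $H_0=B\setminus B^j$. For $0\le i\le t$, let $\mathcal E_i$ be the event that $u$ has a successor in $X(B^j\cup H_i)$ that belongs to $H_i$. The sets $H_0,\dots,H_t$ have equal density, so these events are exchangeable. The probability that $\mathcal E_0$ is the only one to occur is therefore at most $1/(t+1)$. This bounds the probability that $u$ has a successor in another cell while $h^+(u)$ is undefined. The same argument applies to predecessors. Hence the expected number of ineligible edges is $O(\beta n/t)$.

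Given $H_1,\dots,H_t$, the matching $\Gamma(B)$ and the $M$ reference matchings are exchangeable. By Lemma 5, the expected number of unassigned links of $\Gamma(B)$ is at most

$$\frac{3t\,\mathbb E\,\nu}{M+1}\le\frac{6t^3\beta n}{t^4}.\qquad∎$$

For each block define the integral circulation

$$\Omega=\sum_{B}\Big(X(B)+R(B)+\sum_{i,j=1}^tX(B^j\cup H_i)\Big),$$

where $B$ ranges over its reference units. It uses only $r$ and nodes of the block. Its load is at most $Mt=t^5$ at a hub, and at most $1+t^3+t\le t^5$ elsewhere. It has two further properties.

**(P1)** *If $e$ is accepted, then $\Omega$ connects $h^+(e)$ to $r$.* The path assigned to $e$ begins with a reference link. So $h^+(e)=h^+(u')$ for some $u'\in Q(B')$, where $B'$ is a reference unit. Both $R(B')$ and the edge $(u',h^+(u'))$ lie in $\Omega$.

**(P2)** *A node set $U$ separates the two hubs of at most $2\Omega(\delta^+(U))$ reference links.* The hubs of the link of $(u,v)$ are joined, ignoring direction, by the edges $(u,h^+(u))$, $(u,v)$, and $(h^-(v),v)$. These lie in $\Omega$, and different links use different edges. At most $2\Omega(\delta^+(U))$ edges of $\Omega$ cross $U$.

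### Marking Edges

Let $X$ be the union of the packings $X(B)$ over the base units. A station accepts an edge if both of its blocks do. An edge on a loose cycle of $X$ is *good* if at least half of the stations accept it. There are at most $1/\beta$ base units. By Lemma 6 and Markov's inequality, the expected number of edges on loose cycles that are not good is $O(n/t)$.

Mark each good edge independently with probability $\beta$. Delete from $X$ every loose cycle with fewer than two marked edges. The expected number of good edges lost with any given cycle is at most $2/\beta$, the mean waiting time for two marks. By Lemma 4(b), the expected weight deleted is at most

$$O(n/t)+\frac2\beta\cdot\frac{4n}{t^{19}}=O(n/t).\qquad\textbf{[S2]}$$

We also require the following condition in every block.

**(P3)** *Each reference link lies on the paths of at most $t^5$ marked edges, and each hub equals $h^+(e)$ for at most $t^5$ marked edges $e$.*

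Before marking, each base unit contributes at most $M+1$ edges to the first count and at most $t$ to the second. After marking, each count is therefore a sum of independent indicators with mean at most $M+1\le t^5/6$. By the Chernoff bound, it exceeds $t^5$ with probability at most $2^{-t^5}$. There are at most $n$ reference links and hubs in total. If P3 fails, we return the empty solution, at expected cost $O(n/t)$.

### Splicing the Loose Cycles

We now modify $X$ in rounds, using a new station in each.

**Lemma 7.** *Assume P3. Let $X$ be a packing with $m\ge1$ loose cycles, each containing at least two marked edges. Suppose that fewer than $t^{12}$ stations have been used and that $X$ avoids the others. Using one more station, we can find a packing with at most $m(1-t^{-11}/8)$ loose cycles, each containing at least two marked edges. It retains every unmarked edge of $X$, and all of its new nodes lie in that station.*

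*Proof:* Choose one marked edge from each loose cycle. Each is accepted by at least $t^{12}$ unused stations, out of at most $4t^{12}$. So some unused station accepts a set $A$ of at least $m/4$ chosen edges. Index its blocks by $b=1,2$, with circulations $\Omega_b$ and hub maps $h_b^\pm$. If $|A|$ is odd, adjoin a dummy element all of whose hubs are $r$.

*Orienting the edges.* By P1, the nodes $h_b^+(e)$ lie in one undirected tree of edges of $\Omega_b$. Pair the elements so that the tree paths between paired nodes $h_b^+(e)$ are edge-disjoint. A pairing of minimum total length has this property. The union of the two pairings, for $b=1,2$, is bipartite. So the elements split into sets $A_1$ and $A_2$ such that every pair of either pairing has one element in each.

*A flow in each block.* In block $b$, place a unit supply at $h_b^+(e)$ for each $e\in A_b$, and a unit demand at $h_b^-(e)$ for each $e\in A_{3-b}$. The net supply in a set $U$ is

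$$\Big(\sum_{e\in A_b}\mathbf 1_U(h_b^+(e))-\sum_{e\in A_{3-b}}\mathbf 1_U(h_b^+(e))\Big)+\sum_{e\in A_{3-b}}\big(\mathbf 1_U(h_b^+(e))-\mathbf 1_U(h_b^-(e))\big).$$

The first term is at most the number of pairs separated by $U$. Their tree paths are edge-disjoint, so it is at most $2\Omega_b(\delta^+(U))$. An edge that contributes to the second term has on its assigned path a reference link whose hubs are separated by $U$. By P2 and P3, that term is at most $2t^5\Omega_b(\delta^+(U))$. The cut criterion now gives a flow $g_b\le3t^5\Omega_b$ that meets these supplies and demands.

*Rounding.* For each edge $e=(u,v)$ in $A_b$, remove $e$ from $X$ and add the edges $(u,h_b^+(e))$ and $(h_{3-b}^-(e),v)$. Then add $g_1+g_2$. The result $X^\circ$ conserves flow away from $r$, so it is a circulation. Its loads on the nodes of $X$ equal one, and its loads in the station are at most $3t^{10}+t^5\le t^{11}$.

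Hence $(1-t^{-11})X+t^{-11}X^\circ$ has loads at most one. It equals one on the edges of $X$ outside $A$ and $1-t^{-11}$ on the edges of $A$. By integrality, its support contains a packing $X'$ that keeps all edges of $X$ outside $A$ and omits at least $t^{-11}m/4$ edges of $A$. Delete from $X'$ any loose cycle that lies entirely inside a block.

*Progress.* Call a loose cycle of $X$ *opened* if its edge in $A$ is omitted. The rest of it remains in $X'$ as a path. If the omitted edge is $(u,v)\in A_b$, then $X'$ leaves $u$ into block $b$. It stays there until it reaches $r$ or the head of an edge of $A_{3-b}$. In the second case that edge is also omitted, because loads are at most one. It belongs to a different cycle, because $A_1$ and $A_2$ are disjoint.

So every opened cycle becomes part of a chain, or part of a loose cycle that contains at least two opened cycles. Such a loose cycle inherits a marked edge from each of them. All other loose cycles of $X'$ are unopened cycles of $X$. The number of loose cycles thus falls by at least half the number opened, which is at least $t^{-11}m/8$. ∎

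### Proof of Result

Apply Lemma 7 repeatedly. Since $n(1-t^{-11}/8)^{t^{12}}\le ne^{-t/8}<1$, no loose cycle remains after at most $t^{12}$ rounds. Return the resulting chains together with the short cycles $Y(B)$ of the base units. These are disjoint, because the chains use only stations and nodes of the base packings $X(B)$.

For a base unit $B$, the instance $G[B]_{1/L}$ is distributed as $G_{1/K}$. Using Lemma 4(a), $L=\beta K$, and $K\,\mathbb E\,Z(G_{1/K})\le n$, the base units start with expected weight at least

$$\Big\lfloor\frac{1-1/t}{\beta}\Big\rfloor\beta K\,\mathbb E\,Z(G_{1/K})-O(n/t)=K\,\mathbb E\,Z(G_{1/K})-O(n/t).$$

The later losses are **S2**, the possible failure of P3, and the omitted marked edges. The expected number of marked edges is at most $\beta n$, so each loss is $O(n/t)$.

The algorithm solves a number of linear programs, flow problems, and shortest path problems that is polynomial in $n$, $t$, and $K$. Each redrawing in Lemma 1 succeeds with probability at least one half. Since $t\le K$, the expected running time is as stated. ∎

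## Proof of Theorem 2

Take $\varepsilon=1/\log n$ and $K=2^s$, where $s=\lceil(k+136)\log(c_k\log^2n)\rceil=O(\log\log n)$. For $j\ge0$, put

$$\zeta_j=\frac{\mathbb E\,Z(G_{2^{-j}})}{2^{-j}n}\in[0,1],\qquad\alpha_j=\frac{\mathbb E\,\mathrm{ALG}(G_{2^{-j}})}{2^{-j}n}.$$

The conclusion of Theorem 1 holds with these parameters for every realization of $G_{2^{-j}}$, trivially so if it has fewer than two nodes. Sampling $G_{2^{-j}}$ at rate $1/K$ produces $G_{2^{-j-s}}$. Taking expectations gives $\alpha_j\ge\zeta_{j+s}-\varepsilon$. With $J=\lfloor\log n\rfloor$,

$$\sum_{j=0}^{J}(\zeta_j-\alpha_j)\le\sum_{j=0}^{J}(\zeta_j-\zeta_{j+s})+(J+1)\varepsilon\le s+2.\qquad∎$$
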